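\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\newproof{proof}{Proof}
\numberwithin{equation}{section}
\newcommand{\bbb}{\begin{bmatrix}}
\newcommand{\eb}{\end{bmatrix}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\begin{frontmatter}
\title{A randomized doubling algorithm for every uniquely solvable $\star$-Sylvester equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lin and Chiang proved that palindromic doubling converges quadratically to the solution of $AX+X^\star B=C$, with complex $n\times n$ coefficients, when the spectrum of $A^\star-\lambda B$ lies in the open unit disk. We remove this restriction. We give a randomized doubling algorithm that, in exact arithmetic and with probability one, converges quadratically for every uniquely solvable equation. The eigenvalues need not be separated from their reciprocals by any circle, Jordan blocks are allowed, and the critical case is included. With probability at least $1-p$, the relative error is at most $\varepsilon$ after $O(\log(n\kappa/p))+\log_2\log(1/\varepsilon)$ steps, where $\kappa$ is the condition number of the equation. Each step costs $O(n^3)$ operations. We also bound the rounding errors, assuming no overflow or underflow.
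\end{abstract}
\end{frontmatter}

\section{Introduction}
Many matrix equations are solved by locating a deflating subspace of an associated pencil. Doubling algorithms do so by squaring the eigenvalues repeatedly, which drives those inside a circle away from those outside. The subject of this work is the $\star$-Sylvester equation
\begin{equation}\label{eq}
\cL(X):=AX+X^\star B=C,\qquad A,B,C,X\in\mathbb{C}^{n\times n},
\end{equation}
where $\star=\top$ (transpose) or $\star=H$ (conjugate transpose). Its solutions satisfy
\begin{equation}\label{defl}
(\cZ^\star-\lambda\cZ)\bbb X\\ I\eb=\bbb I\\ -X^\star\eb(A^\star-\lambda B),
\qquad \cZ=\bbb 0&B\\ A&-C\eb .
\end{equation}
Equation~\eqref{eq} is uniquely solvable exactly when $A^\star-\lambda B$ is regular and its eigenvalues satisfy $\tau_i\tau_j^\star\ne1$ for all $i,j$, with $0$ and $\infty$ counted as reciprocals. There is one exception: for $\star=\top$ a simple eigenvalue $1$ is permitted \cite{BK,KSW}. This is called the \emph{critical case}.

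Lin and Chiang \cite{LC} applied the palindromic doubling algorithm (PDA) of \cite{LCCL} to \eqref{defl}. Their Theorem~5.2 gives quadratic convergence when all $|\tau_i|<1$, and their Theorem~5.3 states linear convergence when a simple eigenvalue $1$ is added. They left open the case of eigenvalues outside the unit circle. Benner, Iannazzo, Meini and Palitta \cite{BIMP} extended the approach to $\top$-Riccati equations, and Liu, Li, Xue, Li and Lin \cite{LLXLL} recently unified the structure-preserving doubling algorithms. These convergence theories require a circle that separates the wanted eigenvalues from the others, apart from critical eigenvalues on the circle itself. For \eqref{eq} such a circle need not exist; see Section~\ref{sec:ex}.

General equations are solved instead through the generalized Schur form \cite{CCL,DD}, which takes an eigenvalue solver as given. Solvers with global complexity bounds are now available \cite{BGKS,DDS,Col}. They fix the accuracy in advance and regularize the input by a perturbation of matching size.

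In this paper we show that doubling needs no separating circle and no perturbation of the solution. Our main result, Theorem~\ref{main}, concerns a randomized algorithm in exact arithmetic and assumes only unique solvability. It gives quadratic convergence with probability one, including in the critical case. It also shows that, with probability $1-p$, the quadratic phase begins within $O(\log(n\kappa/p))$ steps, whatever the Jordan structure and however close the equation is to the critical case. To our knowledge, no earlier doubling algorithm has either property for all uniquely solvable equations. We do not claim that the method is faster in practice than the Schur method.

Several ingredients are borrowed. Squaring a matrix in triangular factored form goes back to Rutishauser and Bauer \cite{RB}. Gaussian multipliers as a substitute for pivoting are studied in \cite{PQY}. The basis in Section~3 is modeled on a construction of Froyland, Lloyd and Quas \cite{FLQ}, who push singular vectors of a long matrix product forward to approximate Oseledets spaces. Our shift is a structure-preserving M\"obius transformation \cite{MMMM}. What we add is a rule that recovers $X$ from such a basis without identifying any eigenvalue, and estimates that are uniform over all uniquely solvable equations.

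Section~2 collects estimates for matrix powers. Section~3 obtains approximate invariant subspaces from a factorization of one power. Section~4 turns them into a solution of \eqref{eq} and analyzes the shift. The algorithm, its convergence and its rounding errors occupy Section~5, and Section~6 concludes.

\section{Preliminaries}
We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The letter $c$ denotes a positive absolute constant that may change from line to line. Most estimates refer to a parameter $R\ge2$: we write $x\lesssim y$ if $x\le R^cy$, and $x\asymp y$ if $x\lesssim y\lesssim x$. A matrix $T$ is \emph{moderate} if $\|T^{\pm1}\|\lesssim1$. A matrix $\diag(d_i)$ is \emph{graded} if $|d_j|\lesssim|d_i|$ for $i<j$. When these notions occur in a hypothesis, the constants in the conclusion depend only on those in the hypothesis. In an LDU factorization the outer factors are unit triangular. For a nonsingular matrix it exists exactly when all leading principal minors are nonzero, and it is then unique.

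Let $M$ be nonsingular of order $m\ge2$, with eigenvalues $|\mu_1|\ge\dots\ge|\mu_m|$, and put $\Lambda=\diag(\mu_i)$. For $\gamma>0$, a \emph{$\gamma$-partition} divides this list into consecutive groups so that $|\mu_{j+1}|\le e^{-\gamma}|\mu_j|$ whenever a group ends at $j<m$. Such a $j$ is a \emph{cut}. We denote by $\Pi^{(j)}$ the spectral projector for $\mu_1,\dots,\mu_j$, and by $\Pi_i$ the spectral projector for the group containing $\mu_i$. Let
\begin{equation}\label{K}
K\ge\max\{m,\|M\|,\|M^{-1}\|,1/\gamma\}.
\end{equation}
We call $R$ \emph{admissible} for an integer $N\ge1$ if $R\ge(KN)^m$. If $M$ has an eigenvector matrix $Y$ with $\|Y^{\pm1}\|\le\chi$, we also call every $R\ge K\chi$ admissible.

\begin{lemma}\label{pow}
Let $R$ be admissible for $N$.
\begin{itemize}
\item[i)] If $1\le\nu\le2N$ and $M^\nu=PDQ$ with $P,Q$ moderate and $D=\diag(d_i)$ graded, then $|d_i|\asymp|\mu_i|^\nu$.
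\item[ii)] $\|M^Nx\|^2\lesssim\|x\|\,\|M^{2N}x\|$ for all $x$, and likewise for $M^\top$.
\item[iii)] At each cut $j$ we have $\|\Pi^{(j)}\|\lesssim1$ and
\[
\|M^N(I-\Pi^{(j)})\|\lesssim|\mu_{j+1}|^N,\qquad \|M^{-N}\Pi^{(j)}\|\lesssim|\mu_j|^{-N}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{EY}
M^\nu=E_\nu\Lambda^\nu Y_0,\qquad 1\le\nu\le2N,
\end{equation}
with $E_\nu$ and $Y_0$ moderate and $Y_0$ independent of $\nu$. For the second kind of admissibility, both \eqref{EY} and iii) are immediate from $M=Y\Lambda Y^{-1}$. Suppose therefore that $R\ge(KN)^m$.

Take a Schur form $T$ of $M$ whose diagonal $\Lambda_0$ has nondecreasing moduli. Write $T=(I+F)\Lambda_0$, where $F$ is strictly upper triangular and $\|F\|_F\le\sqrt mK^2$. Then
\[
T^\nu\Lambda_0^{-\nu}=(I+F_0)(I+F_1)\cdots(I+F_{\nu-1}),\qquad F_l=\Lambda_0^lF\Lambda_0^{-l},
\]
and $\|F_l\|_F\le\|F\|_F$ because of the ordering. Any product of $m$ matrices $F_l$ vanishes. Expanding, we see that $T^\nu\Lambda_0^{-\nu}$ and its inverse have norm at most $\sum_{r<m}(\nu\sqrt mK^2)^r\lesssim1$. Reordering the diagonal gives \eqref{EY}.

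By \eqref{EY}, the $i$th singular value of $M^\nu$ is $\asymp|\mu_i|^\nu$. In i) it is also comparable to the $i$th largest of the $|d_l|$, which is $\asymp|d_i|$ since $D$ is graded. Part ii) follows from \eqref{EY} and the Cauchy--Schwarz inequality $\|\Lambda^Ny\|^2\le\|y\|\|\Lambda^{2N}y\|$. The same argument applies to $M^\top$.

For iii), the circle $|z|=|\mu_j\mu_{j+1}|^{1/2}$ has distance at least $K^{-1}(1-e^{-\gamma/2})\ge1/(4K^2)$ from the spectrum. On it,
\[
\|(zI-M)^{-1}\|\le\frac{\|zI-M\|^{m-1}}{|\det(zI-M)|}\le(2K)^{m-1}(4K^2)^m\lesssim1 .
\]
Cauchy's integral gives $\|\Pi^{(j)}\|\lesssim1$. The other two bounds follow by applying \eqref{EY} to the restrictions of $M$ to the ranges of $I-\Pi^{(j)}$ and $\Pi^{(j)}$, written in orthonormal bases. \qed
\end{proof}

The factorizations in part i) will be supplied by Gaussian elimination without pivoting.

\begin{lemma}\label{gauss}
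Let $G_1,G_2$ be independent $m\times m$ matrices with independent standard complex Gaussian entries. With probability one, there is an LDU factorization $G_1M^{2^k}G_2=L_kD_kU_k$ for every $k\ge0$. Given $0<p<1$, the following holds with probability at least $1-p$: for all $k$ and all $R\ge2^km/p$, the matrices $G_1,G_2,L_k,U_k$ are moderate and $D_k$ is graded.
\end{lemma}
\begin{proof}
Fix $k$, put $F=G_1M^{2^k}G_2$, and drop the subscript $k$. Every minor of $F$ is a nonzero polynomial in the entries of $G_1,G_2$, so it is almost surely nonzero. This gives the first claim.

Consider two minors with the same columns whose row sets differ in one index. Condition on $G_2$ and on the common rows of $G_1$. Up to sign, the minors are then the values of one linear functional at two independent Gaussian rows. Hence their ratio exceeds $t$ in modulus with probability $1/(1+t^2)$. The same holds with rows and columns exchanged.

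Write $F[\alpha|\beta]$ for a minor and $[j]=\{1,\dots,j\}$. For $i>j$, Cramer's rule gives
\[
L_{ij}=\frac{F[[j-1]\cup\{i\}\,|\,[j]]}{F[[j]\,|\,[j]]},\qquad
(L^{-1})_{ij}=\pm\frac{F[[i]\setminus\{j\}\,|\,[i-1]]}{F[[i-1]\,|\,[i-1]]}.
\]
These are ratios of the above type, as are the corresponding entries of $U^{\pm1}$. Let $S=(S_{rs})_{r,s\ge i}$ be the Schur complement of the leading block of order $i-1$, so that $S_{ii}=d_i$. Each factor in $S_{rs}/d_i=(S_{rs}/S_{is})(S_{is}/S_{ii})$ is such a ratio or equals $1$.

Altogether at most $4m^3$ ratios occur. If all are at most $t\ge1$ in modulus, the entries of $L^{\pm1},U^{\pm1}$ are bounded by $t$, and $|S_{rs}|\le t^2|d_i|$. Multiplying $S$ by the trailing blocks of $L^{-1}$ and $U^{-1}$ gives $|d_j|\le m^2t^4|d_i|$ for $j>i$. With $t^2=2^{k+4}m^3/p$, the failure probabilities sum over $k$ to at most $p/2$.

Finally, $\mathbb{E}\|G_1\|_F^2=m^2$. The reciprocal of the norm of a row of $G_1^{-1}$ is the distance from a column of $G_1$ to the span of the others, which is distributed as the modulus of a standard complex Gaussian. Hence $\max\|G_1^{\pm1}\|>t$ has probability at most $2m^2/t^2$, and likewise for $G_2$. Take $t^2=8m^2/p$. \qed
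\end{proof}

We also need the following form of the Remez inequality, due to Brudnyi and Ganzburg \cite{BG}.

\begin{theorem}\label{remez}
Let $q$ be a real polynomial of degree at most $d$ on a convex body $\mathcal{K}\subset\mathbb{R}^r$, and let $\Omega\subset\mathcal{K}$ have positive measure. Then $\sup_{\mathcal{K}}|q|\le(4r|\mathcal{K}|/|\Omega|)^d\sup_\Omega|q|$.
\end{theorem}

\section{Invariant subspaces from matrix powers}
A doubling algorithm normally exploits one gap in the moduli of the eigenvalues. The next theorem exploits all gaps at once, without knowing where they are.

\begin{theorem}\label{mid}
Let $M$ have a $\gamma$-partition and let $R$ be admissible for $N$. Suppose that $M^{2N}=PDQ$ with $P,Q$ moderate and $D$ diagonal and graded. Let $\Sigma=\diag(s_i)$ with $|s_i|\asymp|\mu_i|^N$. Then $V=M^NQ^{-1}\Sigma^{-1}$ is moderate, and its columns satisfy
\[
\|(I-\Pi_i)v_i\|\lesssim e^{-\gamma N},\qquad 1\le i\le m.
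\]
\end{theorem}
\begin{proof}
By Lemma~\ref{pow}~i), $|d_i|\asymp|\mu_i|^{2N}$. The vector $q_i=Q^{-1}e_i$ satisfies $M^{2N}q_i=d_iPe_i$, so
\[
\|q_i\|\lesssim1,\qquad\|M^{2N}q_i\|\lesssim|\mu_i|^{2N}.
\]
Lemma~\ref{pow}~ii) gives $\|v_i\|=\|M^Nq_i\|/|s_i|\lesssim1$.

Next, $V^{-1}=\Sigma D^{-1}P^{-1}M^N$. The row $r_i=e_i^\top P^{-1}$ satisfies $r_iM^{2N}=d_ie_i^\top Q$, so the same lemma gives $\|r_iM^N\|\lesssim|\mu_i|^N$. Thus every row of $V^{-1}$ has norm $\lesssim1$, and $V$ is moderate.

Let $j$ be a cut. For $i\le j$, Lemma~\ref{pow}~iii) yields
\[
\|(I-\Pi^{(j)})v_i\|\lesssim|\mu_{j+1}/\mu_i|^N\le e^{-\gamma N}.
\]
For $i>j$, write $\Pi^{(j)}v_i=s_i^{-1}(M^{-N}\Pi^{(j)})M^{2N}q_i$ to obtain
\[
\|\Pi^{(j)}v_i\|\lesssim|\mu_i/\mu_j|^N\le e^{-\gamma N}.
\]
If the group of $\mu_i$ has the indices $j'+1,\dots,j$, then $I-\Pi_i=\Pi^{(j')}+(I-\Pi^{(j)})$, where $\Pi^{(0)}=0$ and $\Pi^{(m)}=I$. The result follows. \qed
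\end{proof}

\section{$\star$-Sylvester equations}
From now on \eqref{eq} is uniquely solvable, $X$ is its solution, and $m=2n$. The norm $\|\cdot\|$ of $\cL^{-1}$ is the one induced by $\|\cdot\|_F$. Suppose first that $A$ and $B$ are nonsingular. By \eqref{defl},
\begin{equation}\label{M}
M:=\cZ^{-1}\cZ^\star=\bbb I&X\\0&I\eb\bbb M_1&0\\0&M_2\eb\bbb I&-X\\0&I\eb,
\end{equation}
where $M_1=A^{-1}B^\star$ and $M_2=B^{-1}A^\star$. The eigenvalues of $M_2$ are the eigenvalues $\tau_i$ of $A^\star-\lambda B$, and those of $M_1$ are the numbers $1/\tau_i^\star$.

\begin{Definition}\label{split}
Equation \eqref{eq} is \emph{$\gamma$-split} if $A$ and $B$ are nonsingular and $M$ has a $\gamma$-partition in which every group comes entirely from $M_1$ or entirely from $M_2$. For $\star=\top$ we also allow one \emph{mixed} group, consisting of a simple eigenvalue $\tau$ of $M_2$ and the eigenvalue $1/\tau$ of $M_1$.
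\end{Definition}

The groups from $M_1$ and $M_2$ may alternate any number of times. For a $\gamma$-split equation we take
\[
K=\max\{2n,\|A^{\pm1}\|,\|B^{\pm1}\|,\|C\|_F,\|\cL^{-1}\|,\|M^{\pm1}\|,1/\gamma\}.
\]
Given a nonsingular $V\in\mathbb{C}^{2n\times2n}$, define an approximation $\cE(V)$ to $X$ as follows.
\begin{itemize}
\item[1.] Compute $t_i=(V^{-1}\cP_0V)_{ii}$, where $\cP_0=\diag(I_n,0)$. Let $J$ consist of the $n$ indices with the smallest $\re t_i$, with ties broken arbitrarily.
\item[2.] Let $V_1,V_2$ be the upper and lower halves of the columns of $V$ indexed by $J$, and put $X'=V_1V_2^{-1}$.
\item[3.] If $\star=H$, put $\cE(V)=X'$. If $\star=\top$, put $\Phi=C-\cL(X')$ and $\cE(V)=X'+sA^{-1}\Phi$, where $s\in\mathbb{C}$ minimizes $\|\Phi-s\cL(A^{-1}\Phi)\|_F$.
\end{itemize}
Step~1 recognizes the wanted columns. Step~3 is a scalar least squares problem, and its purpose is to deal with the mixed group.

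\begin{theorem}\label{ext}
Let \eqref{eq} be $\gamma$-split and let $R$ be admissible for $N=1$. Suppose that $V$ is moderate and $\|(I-\Pi_i)v_i\|\le\delta$ for all $i$. There is a constant $c$ such that, if $R^c\delta\le1$, then $\cE(V)$ is defined and $\|\cE(V)-X\|_F\le R^c\delta$.
\end{theorem}
\begin{proof}
Let $V^\circ$ have the columns $v_i^\circ=\Pi_iv_i$. Since $\|V-V^\circ\|\lesssim\delta$, the matrix $V^\circ$ is moderate when $c$ is large enough. The rows $w_i$ of its inverse satisfy $w_i=w_i\Pi_i$. The numbers $t_i^\circ=w_i\cP_0v_i^\circ$ satisfy $|t_i-t_i^\circ|\lesssim\delta$, and we may assume $|t_i-t_i^\circ|\le1/8$.

We first determine $J$. By \eqref{M}, the projector
\[
\cP=\bbb I&-X\\0&0\eb
\]
commutes with every $\Pi_i$, and $\mathcal{N}=\cP_0-\cP$ satisfies $\mathcal{N}=\cP\mathcal{N}(I-\cP)$. For a group from $M_1$ we have $\Pi_i\cP=\Pi_i$, and for a group from $M_2$ we have $\Pi_i\cP=0$. In both cases $\Pi_i\mathcal{N}\Pi_i=0$. Hence $t_i^\circ=1$ in the first case and $t_i^\circ=0$ in the second. For the mixed group, the two values $t_i^\circ$ add up to
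\[
\tr(\Pi_i\cP_0)=\tr(\Pi_i\cP)+\tr(\Pi_i\mathcal{N})=1+0.
\]
Let $J_0$ be the set of indices in the groups from $M_2$. If there is no mixed group, then $J=J_0$. Otherwise there are $n-1$ values $t_i^\circ=0$ and $n-1$ values $t_i^\circ=1$. The smaller of the two mixed values $\re t_i$ is at most $5/8$, and the larger is at least $3/8$. Thus $J=J_0\cup\{\ell\}$, where $\ell$ is a mixed index with $\re t_\ell^\circ\le3/4$.

Let $V_1^\circ,V_2^\circ$ be the halves of the columns of $V^\circ$ indexed by $J$. The columns indexed by $J_0$ lie in the range of $I-\cP$, which is the range of $\left[\begin{smallmatrix}X\\I\end{smallmatrix}\right]$. If there is no mixed group, it follows that $V_1^\circ=XV_2^\circ$ and that $V_2^\circ$ is moderate. Hence $X'$ is defined and $\|X'-X\|\lesssim\delta$. Step~3 does not increase the residual, and $\|\cL^{-1}\|\lesssim1$. This case is complete.

Suppose now that there is a mixed group, so that $\star=\top$. Decompose
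\[
v_\ell^\circ=\cP v_\ell^\circ+(I-\cP)v_\ell^\circ=\bbb x\\0\eb+\bbb X\\I\eb y,
\qquad M_1x=\tau^{-1}x,\quad M_2y=\tau y .
\]
Since $w_\ell\left[\begin{smallmatrix}0\\y\end{smallmatrix}\right]=1-t_\ell^\circ$ has modulus at least $1/4$, we have $\|y\|\gtrsim1$. For a vector $\xi$ indexed by $J$, consider
\[
\bbb X\\I\eb V_2^\circ\xi=\sum_{i\in J_0}\xi_iv_i^\circ+\xi_\ell\bbb X\\I\eb y .
\]
The projectors $I-\Pi_\ell$ and $\Pi_\ell$ have norm $\lesssim1$ and isolate the two terms on the right. Therefore $\|\xi\|\lesssim\|V_2^\circ\xi\|$, and $V_2^\circ$ is moderate. Consequently $X'$ is defined and $\|X'-X^\circ\|\lesssim\delta$, where
\[
X^\circ=V_1^\circ(V_2^\circ)^{-1}=X+E,\qquad E=xz^\top,
\]
and $z^\top$ is the row of $(V_2^\circ)^{-1}$ indexed by $\ell$.

The columns of $V_2^\circ$ other than $y$ span an invariant subspace of $M_2$, so $z^\top M_2=\tau z^\top$. It follows that both $x$ and $B^{-\top}z$ lie in the kernel of $A-\tau B^\top$, which is one-dimensional. If $x\neq0$, then $z$ is a multiple of $B^\top x=\tau^{-1}Ax$. In every case $AE$ is symmetric and $E^\top B=\tau^{-1}(AE)^\top$. Thus
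\[
\cL(E)=(1+\tau^{-1})AE .
\]
Put $s^\circ=0$ if $E=0$. Otherwise the last identity shows that $s^\circ=(1+\tau^{-1})^{-1}$ exists and $|s^\circ|\le\|\cL^{-1}\|\|A\|\lesssim1$. In either case
\[
X^\circ+s^\circ A^{-1}\bigl(C-\cL(X^\circ)\bigr)=X .
\]
Hence $X'+s^\circ A^{-1}\Phi$ has a residual of norm $\lesssim\delta$. The minimizing $s$ does at least as well, and the bound on $\cL^{-1}$ finishes the proof. \qed
\end{proof}

It remains to make an arbitrary equation $\gamma$-split. We no longer assume that $A$ and $B$ are nonsingular. For $|a|\le1/2$, put
\begin{equation}\label{shift}
A_a=A-aB^\star,\qquad B_a=B-aA^\star,\qquad C_a=C-aC^\star .
\end{equation}
The operator $\cL_a$ of the equation with these coefficients satisfies $\cL_a(Y)=\cL(Y)-a\cL(Y)^\star$. So the shifted equation has the same solution $X$, and $\|\cL_a^{-1}\|\le2\|\cL^{-1}\|$. Leaving aside the trivial case $C=0$, we scale the data so that
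\begin{equation}\label{norm}
\max\{\|A\|,\|B\|\}=1,\quad\|C\|_F=1,\qquad\text{and put}\quad\kappa=\max\{2,\|\cL^{-1}\|\}.
\end{equation}

\begin{lemma}\label{sh}
Assume \eqref{norm}, and let $a$ be uniformly distributed in the disk $|a|\le1/2$.
\begin{itemize}
\item[i)] With probability one, $A_a$ and $B_a$ are nonsingular, and the eigenvalues $\tau_i$ of $A_a^\star-\lambda B_a$ satisfy $|\tau_i\tau_j|\ne1$ unless $\star=\top$, $i=j$ and $\tau_i=1$.
\item[ii)] With probability at least $1-p$, the shifted equation is $\gamma$-split with $\gamma\ge\Theta^{-c}$ and $K\le\Theta^{cn}$, where $\Theta=n\kappa/p$.
\end{itemize}
\end{lemma}
\begin{proof}
As in \cite{CCL,DD}, the generalized Schur form and a unitary change of the unknown allow us to assume that $A$ and $B^\star$ are upper triangular. Let $\alpha_i$ and $\beta_i$ be their diagonal entries. Group the entries of a matrix $Y$ into the pairs $\{Y_{ij},Y_{ji}\}$, ordered by $i+j$. Then $\cL$ is block triangular, so the inverse of each diagonal block has norm at most $\kappa$.

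For $i\ne j$, the block acts on $(Y_{ij},Y_{ji}^\star)$ by the matrix $\left[\begin{smallmatrix}\alpha_i&\beta_j^\star\\ \beta_i&\alpha_j^\star\end{smallmatrix}\right]$. Therefore
\[
\delta_{ij}:=|\alpha_i\alpha_j^\star-\beta_i\beta_j^\star|\ge\kappa^{-2}\qquad(i\ne j).
\]
For $i=j$, the block is $y\mapsto\alpha_iy+\beta_i^\star y^\star$. If $\star=H$, this gives $\bigl||\alpha_i|-|\beta_i|\bigr|\ge1/\kappa$, and so $\delta_{ii}\ge\kappa^{-2}$. If $\star=\top$, it gives $|\alpha_i+\beta_i|\ge1/\kappa$, and so $\delta_{ii}\ge|\alpha_i-\beta_i|/\kappa$. In that case let $i_0$ minimize $|\alpha_i-\beta_i|$. From
\[
\alpha_i\alpha_j-\beta_i\beta_j=\alpha_i(\alpha_j-\beta_j)+\beta_j(\alpha_i-\beta_i)
\]
we obtain $\delta_{ii}\ge\kappa^{-3}/2$ for every $i\ne i_0$.

The diagonal entries of $A_a$ and $B_a^\star$ are $\alpha_i(a)=\alpha_i-a\beta_i$ and $\beta_i(a)=\beta_i-a^\star\alpha_i$, and $\tau_i^\star=\alpha_i(a)/\beta_i(a)$. Consider
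\[
q_{ij}(a)=|\alpha_i(a)\alpha_j(a)|^2-|\beta_i(a)\beta_j(a)|^2,
\]
a real polynomial of degree at most four in the real and imaginary parts of $a$. If $|\alpha_i|\le|\beta_i|$, the point $a_0=\alpha_i/\beta_i$ satisfies $\alpha_i(a_0)=0$ and $|\beta_l(a_0)|=\delta_{il}/|\beta_i|\ge\delta_{il}$ for all $l$. Otherwise we use $a_0^\star=\beta_i/\alpha_i$ and exchange the roles of $\alpha$ and $\beta$. Since $q_{ij}=q_{ji}$, we conclude that
\begin{equation}\label{q}
\max_{|a|\le1}|q_{ij}(a)|\ge\delta_{ij}^2\max\{\delta_{ii},\delta_{jj}\}^2 .
\end{equation}
Also, $|\alpha_i(a)|^2$ and $|\beta_i(a)|^2$ have maximum $(|\alpha_i|+|\beta_i|)^2\ge\kappa^{-2}$ on the unit disk. None of these polynomials vanishes identically, except $q_{ii}$ when $\star=\top$ and $\alpha_i=\beta_i$. In that case $\tau_i=1$. This proves i).

For ii), omit the pair $(i_0,i_0)$ when $\star=\top$. For all other pairs the right side of \eqref{q} is at least $\kappa^{-10}/4$. By Theorem~\ref{remez}, a nonzero polynomial of degree at most four satisfies $|q(a)|\le t\max_{|b|\le1}|q(b)|$ with probability at most $32t^{1/4}$. We have at most $3n^2$ polynomials, and we take $t=(p/96n^2)^4$. With probability at least $1-p$, all of them are then at least $\Theta^{-c}$ in modulus at $a$.

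On this event, $\|A_a^{-1}\|\le(3/2)^{n-1}/|\det A_a|\le\Theta^{cn}$, and likewise for $B_a$. The same type of bound follows for $M^{\pm1}$. Both terms of $q_{ij}(a)$ are less than $6$, so
\[
\bigl|\log|\tau_i\tau_j|\bigr|\ge|q_{ij}(a)|/12\ge\gamma_0:=\Theta^{-c}
\]
for every pair that was not omitted.

If $\star=H$, or if $\bigl|\log|\tau_{i_0}|\bigr|\ge\gamma_0/4$, take as groups the maximal runs of eigenvalues from the same block $M_1$ or $M_2$. Otherwise every $j\ne i_0$ has $\bigl|\log|\tau_j|\bigr|\ge\gamma_0/2$. We then let $\tau_{i_0}$ and $1/\tau_{i_0}$ form the mixed group and divide the rest into runs. In both cases the equation is $(\gamma_0/4)$-split, and $K\le\Theta^{cn}$. \qed
\end{proof}

\section{An iterative method for arbitrary spectra}
The PDA produces matrices $\cZ_k$ with $\cZ_k^{-1}\cZ_k^\star=M^{2^k}$, whenever these are defined and nonsingular. We follow the same sequence of powers. However, we store it as $P_kD_kQ_k$, with the exponential growth and decay confined to the diagonal factor, and we read off the solution by means of $\cE$.

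\subsection{Factored doubling algorithm}
\noindent\textbf{Algorithm 1}\\
Choose a shift $a$ and replace $A,B,C$ by the matrices in \eqref{shift}.\\
Form $M=\cZ^{-1}\cZ^\star$ and draw $G_1,G_2$ as in Lemma~\ref{gauss}, independently of $a$.\\
Factor $G_1MG_2=L_0D_0U_0$ and put $P_0=G_1^{-1}L_0$, $Q_0=U_0G_2^{-1}$.\\
\textbf{for} $k=0,1,\ldots$, \textbf{compute}
\begin{align*}
Q_kP_k&=\widetilde L_k\widetilde D_k\widetilde U_k\qquad\text{(LDU factorization)},\\
P_{k+1}&=P_k(D_k\widetilde L_kD_k^{-1}),\qquad
D_{k+1}=D_k\widetilde D_kD_k,\qquad
Q_{k+1}=(D_k^{-1}\widetilde U_kD_k)Q_k,\\
V_k&=P_k\widetilde U_k^{-1},\qquad X_k=\cE(V_k)\quad\text{(if defined)}.
\end{align*}
\textbf{end for}

\medskip
The matrices $V_k$ and $X_k$ do not enter the recursion, so they need be formed only when an approximation is wanted. The recursion uses three matrix products and one unpivoted factorization of order $2n$. A full step costs $O(n^3)$ operations.

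We first treat a fixed shift. For $0<p<1$, let
\[
R_k=(2^{k+1}K/p)^{2n}.
\]
If $M$ has an eigenvector matrix $Y$ with $\|Y^{\pm1}\|\le\chi$, we may instead take $R_k=2^{k+1}K\chi/p$.

\begin{theorem}\label{fixed}
Suppose that the shifted equation is $\gamma$-split. With probability one, the recursion of Algorithm~1 never breaks down, $X_k$ is defined for all large $k$, and $\limsup_k\|X_k-X\|^{1/2^k}\le e^{-\gamma}$. More precisely, with probability at least $1-p$, the matrix $X_k$ is defined and
\begin{equation}\label{bound}
\|X_k-X\|_F\le R_k^c\,e^{-\gamma2^k}
\end{equation}
for every $k$ for which the right side is at most $1$.
\end{theorem}
\begin{proof}
We claim that $(G_1P_k)D_k(Q_kG_2)$ is the LDU factorization of $G_1M^{2^k}G_2$. This holds for $k=0$. If it holds for $k$, then
\[
G_1M^{2^{k+1}}G_2=(G_1P_k)\,D_k(Q_kP_k)D_k\,(Q_kG_2).
\]
The outer factors are unit triangular, and by Lemma~\ref{gauss} the leading principal minors of the left side are almost surely nonzero. Hence those of $Q_kP_k$ are nonzero too. Substituting its LDU factorization proves the claim for $k+1$.

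With $N=2^k$, we now have $M^N=P_kD_kQ_k$ and $M^{2N}=P_{k+1}D_{k+1}Q_{k+1}$, and therefore
\[
M^NQ_{k+1}^{-1}D_k^{-1}=P_k\widetilde U_k^{-1}=V_k .
\]
Work on the event of Lemma~\ref{gauss}, with $R=R_k$, which is admissible for $N$. Then $P_k,Q_k,P_{k+1},Q_{k+1}$ are moderate and $D_k,D_{k+1}$ are graded. By Lemma~\ref{pow}~i), we may take $\Sigma=D_k$ in Theorem~\ref{mid}. Theorem~\ref{ext} then gives \eqref{bound}. Since $\log R_k=O(k)$ as $k\to\infty$, the asymptotic claims hold on this event. Finally, $p$ is arbitrary. \qed
\end{proof}

Combining this result with the random shift gives the main theorem.

\begin{theorem}\label{main}
Let \eqref{eq} be any uniquely solvable equation, scaled as in \eqref{norm}. Run Algorithm~1 in exact arithmetic, with $a$ uniformly distributed in $|a|\le1/2$.
\begin{itemize}
\item[i)] With probability one, the recursion never breaks down, $X_k$ is defined for all large $k$, and
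\[
\limsup_{k\to\infty}\|X_k-X\|^{1/2^k}\le\rho:=\max_{\tau_i\tau_j^\star\ne1}\min\{|\tau_i\tau_j|,|\tau_i\tau_j|^{-1}\}<1 .
\]
Here the $\tau_i$ are the eigenvalues of $A_a^\star-\lambda B_a$, and an empty maximum is $0$.
\item[ii)] For each $0<p<1$ there is an integer $k_0\le c\log(n\kappa/p)$ such that, with probability at least $1-p$, all $X_k$ with $k\ge k_0$ are defined and
\[
\|X_k-X\|_F\le\exp(-2^{k-k_0})\,\|X\|_F .
\]
In particular, for $0<\varepsilon\le1/e$ the relative error is at most $\varepsilon$ as soon as $k\ge k_0+\log_2\log(1/\varepsilon)$.
\end{itemize}
\end{theorem}
\begin{proof}
By Lemma~\ref{sh}~i), almost surely $A_a$ and $B_a$ are nonsingular and $\rho<1$. Let $\gamma>0$ satisfy $e^{-\gamma}\ge\rho$. Outside the critical case, the maximal runs of eigenvalues from $M_1$ or from $M_2$ show that the shifted equation is $\gamma$-split. In the critical case, pairing the eigenvalue $1$ with each other $\tau_j$ gives $\bigl|\log|\tau_j|\bigr|\ge\gamma$. The double eigenvalue $1$ of $M$ can then be taken as the mixed group. Theorem~\ref{fixed} proves i).

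For ii), apply Lemma~\ref{sh}~ii) and Theorem~\ref{fixed}, each with $p/2$ in place of $p$, and put $\Theta=n\kappa/p$. By \eqref{norm}, $\|X\|_F\ge1/2$. Since $\gamma\ge\Theta^{-c}$ and $K\le\Theta^{cn}$, there is an absolute constant $b$ such that twice the right side of \eqref{bound} is at most
\[
\exp\bigl(\Theta^b(k+1)-\Theta^{-b}2^k\bigr).
\]
Choose $k_0\le c\log\Theta$ so that $2^{k-1}\ge\Theta^{2b}(k+1)$ for all $k\ge k_0$. For these $k$ the exponent is at most $-\Theta^{-b}2^{k-1}\le-2^{k-k_0}$. \qed
\end{proof}

In the setting of \cite[Theorem~5.2]{LC}, with $A$ nonsingular, no shift is needed. If $r=\max|\tau_i|<1$, Theorem~\ref{fixed} gives the rate $r^2$, as for the algorithm in \cite{BIMP}, compared with the bound $r$ in \cite{LC}. If $\star=\top$ and a simple eigenvalue $1$ is added, Theorem~\ref{fixed} still gives quadratic convergence, with rate $r$.

\subsection{Rounding errors}
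The condition number of $M^{2^k}$ grows exponentially in $2^k$ whenever $|\mu_1|>|\mu_m|$. The factored form keeps this growth out of the error bound. We use the standard model of floating-point arithmetic \cite{Hig}, with unit roundoff $u$ and without overflow or underflow. The entries of $D_k$ then call for an exponent field of $O(k+\log\log R_k)$ bits. Products are formed conventionally, LDU factorizations by Gaussian elimination without pivoting, and linear systems are solved by Householder QR. The scalings by $D_k$ are applied through the ratios of its entries.

\begin{theorem}\label{round}
In this model and in the setting of Theorem~\ref{fixed}, the following holds with probability at least $1-p$. The computed matrix $\widehat X_k$ is defined and satisfies
\[
\|\widehat X_k-X\|_F\le R_k^c\,e^{-\gamma2^k}+R_k^{c(k+1)}u
\]
for every $k$ for which the right side is at most $1$.
\end{theorem}
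\begin{proof}
Fix $k$, put $R=R_k$, and work on the event of Lemma~\ref{gauss}. For $j\le k$, the proof of Theorem~\ref{fixed} shows that the exact matrices $P_j,Q_j,V_j$ are moderate and $D_j$ is graded. By Lemma~\ref{pow}~i), $D_0$ and $\widetilde D_j=D_{j+1}D_j^{-2}$ are moderate. Hence so are $\widetilde U_j=V_j^{-1}P_j$ and $\widetilde L_j=Q_jP_j\widetilde U_j^{-1}\widetilde D_j^{-1}$. Thus every LDU factorization in the algorithm has moderate factors.

Let $W$ have moderate LDU factors, and let $\|\widehat W-W\|\le\eta$ with $R^c(\eta+u)\le1$. We claim that elimination on $\widehat W$ returns the factors of $W$ with errors $\lesssim\eta+u$. All leading principal submatrices of $W$ are moderate. So, on a ball of radius $R^{-c}$ about $W$, the multipliers and Schur complements are Lipschitz functions of the matrix with constant $\lesssim1$. Suppose that the quantities computed in the first $r$ elimination steps are exact for a matrix in this ball. They are then $\lesssim1$, and the next pivot is $\gtrsim1$. The errors of step $r+1$ therefore amount to a further perturbation of the trailing block of norm $\lesssim u$, with a constant independent of $r$. There are at most $m\le R$ steps, and the claim follows by induction.

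Let
\[
\eta_j=\|\widehat P_j-P_j\|+\|\widehat Q_j-Q_j\|+\|\widehat D_jD_j^{-1}-I\| .
\]
The initialization involves a fixed number of products and solves with moderate matrices, and one factorization. Hence $\eta_0\lesssim u$. In step $j$, the claim gives errors $\lesssim\eta_j+u$ in $\widetilde L_j,\widetilde D_j,\widetilde U_j$. These are also relative errors in $\widetilde D_j$, since it is moderate. The matrices $D_j\widetilde L_jD_j^{-1}$ and $D_j^{-1}\widetilde U_jD_j$ involve only ratios $d_s/d_r$ with $s>r$. These ratios are $\lesssim1$ and have relative errors $\lesssim\eta_j+u$. Therefore $\eta_{j+1}\lesssim\eta_j+u$, and $\|\widehat V_k-V_k\|\le R^{c(k+1)}u$. The hypothesis of the theorem ensures the smallness needed at each step.

So $\widehat V_k$ satisfies the assumptions of Theorem~\ref{ext} with $\delta\lesssim e^{-\gamma2^k}+R^{c(k+1)}u$. Evaluating the $t_i$ and $X'$ adds errors $\lesssim u$. The proof of that theorem allows for these, since it uses only $|t_i-t_i^\circ|\le1/8$ and an error $\lesssim\delta$ in $X'$. The residual $\Phi$ in step~3 is computed with error $\lesssim u$, and
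\[
s=\frac{\tr\bigl(\cL(A^{-1}\Phi)^H\Phi\bigr)}{\|\cL(A^{-1}\Phi)\|_F^2},\qquad\|\cL(A^{-1}\Phi)\|_F\asymp\|\Phi\|_F .
\]
The map $\Phi\mapsto sA^{-1}\Phi$, taken as $0$ at $\Phi=0$, is therefore Lipschitz with constant $\lesssim1$, and it is evaluated with error $\lesssim u\|\Phi\|_F$. This adds a final error $\lesssim u$. \qed
\end{proof}

Thus $\log_2(1/\varepsilon)+O((k+1)\log R_k)$ bits of precision keep the rounding term below $\varepsilon$. For diagonalizable $M$ we have $\log R_k=O(k+\log(K\chi/p))$. In general the bound carries a factor $n$, and it is then weaker than the precision bounds of \cite{BGKS,Col}.

\subsection{An example}\label{sec:ex}
Let $\star=\top$, $B=I$ and
\[
A=J_r(1/5)\oplus J_r(1/2)\oplus J_r(3)\oplus[1],
\]
where $J_r(\tau)$ is the Jordan block of order $r$. The equation is uniquely solvable for every $C$, and it is critical. The distinct eigenvalues of $M$ arise as follows.
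\[
\begin{array}{c|ccccccc}
\text{eigenvalue}&5&3&2&1&1/2&1/3&1/5\\ \hline
\text{block}&M_1&M_2&M_1&\text{both}&M_2&M_1&M_2
\end{array}
\]
A circle or line separating the two spectra would have to meet the real axis at least five times. Hence no M\"obius transformation brings this equation within the scope of \cite{LC,BIMP,LLXLL}. On the other hand, the equation is $\gamma$-split with $\gamma=\log(3/2)$. By Theorem~\ref{fixed}, Algorithm~1 with $a=0$ almost surely satisfies $\limsup_k\|X_k-X\|^{1/2^k}\le2/3$, for every $r$ and every $C$.

\section{Conclusion}
Unique solvability is the only assumption needed for quadratically convergent doubling on \eqref{eq}, provided that randomization is allowed and the powers are kept in factored form. This answers the question at the end of \cite{LC}, with a new representation of the doubled pencil and a new formula for $X_k$. With probability $1-p$, the number of steps is logarithmic in $n\kappa/p$ and doubly logarithmic in the accuracy. We have not carried out numerical experiments, and the constants have not been optimized. It remains open whether a good shift can be chosen deterministically at the same cost, and whether the factor $n$ in the general precision bound can be removed.

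\end{document}
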